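# Almost Sure Convergence of Bounded Stochastic Gradient Processes with Lipschitz Matrix Step Sizes on Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $g$ be a convex function on $\mathbb{R}^p$, possibly nondifferentiable, with a nonempty set of minimizers. We study the process $X_{n+1}=X_n-a_nA(X_n)(G_n+V_n)$, where $G_n$ is a subgradient at $X_n$ and $A$ is any locally Lipschitz field of symmetric positive definite matrices. Under the Robbins-Monro conditions on the gains and the noise, almost every bounded trajectory converges to a single minimizer. Boundedness is proved under additional global assumptions. No weaker modulus of continuity of $A$ is sufficient. The main tool is that, on the subgradients of $g$, every Lipschitz vector field is dominated by a Lipschitz gradient field. We give applications to convex losses of nonlinear models at minimizers of full rank, and to Adam-type processes on smooth, well-posed convex problems with bounded observations and vanishing averaging weights.

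*Key Words and Phrases:* Stochastic approximation, stochastic gradient, natural gradient, Fejér monotonicity.

*AMS Subject Classifications.* Primary: 62L20; Secondary: 90C25.

## 1 Introduction

Consider a convex function $g:\mathbb{R}^p\to\mathbb{R}$ whose set $S$ of minimizers may contain more than one point. At step $n$, a subgradient $G_n\in\partial g(X_n)$ is observed with a random error $V_n$, and the estimate is updated by

$$X_{n+1}=X_n-a_nA(X_n)(G_n+V_n).\tag{1}$$

The gains $a_n$ are scalars and $A(x)$ is a symmetric positive definite matrix. The natural gradient method (Amari, 1998) has this form, as do regularized Newton and Gauss-Newton methods.

For a constant matrix $A$, the conditions $\sum a_n=\infty$ and $\sum a_n^2<\infty$, with the usual assumptions on the noise, give almost sure convergence to one point of $S$ (Ermol'ev, 1969; Robbins and Siegmund, 1971). For variable matrices and smooth, possibly nonconvex $g$, Monnez (2006) proves that $\nabla g(X_n)\to0$ and that a bounded trajectory approaches the set of stationary points. He mentions the step sizes $A(X_n)/n$ as an example. His theorems leave open whether the estimate has a limit or keeps moving along the set of solutions.

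We prove that, for convex $g$ and locally Lipschitz $A$, a bounded trajectory has a limit under the same conditions on the gains as for a constant matrix.

The classical proof does not adapt directly. Fix $z\in S$ and use $\frac12\langle x-z,A(z)^{-1}(x-z)\rangle$ as a Liapunov function. Each step then produces an error of order $a_n\|X_n-z\|^2\|G_n\|$, which has no sign, and $\sum a_n\|G_n\|$ may be infinite even without noise. We construct instead a function $\Phi_z$, comparable to $\|x-z\|^2$ and with Lipschitz gradient, such that near $z$

$$\langle\nabla\Phi_z(x),A(x)\xi\rangle\ge\langle x-z,\xi\rangle\quad\text{for all }\xi\in\partial g(x).\tag{2}$$

The field $A(x)^{-1}(x-z)$ would give equality, but in general it is not a gradient. Lemma 2 shows how to replace a Lipschitz field by a gradient field adapted to $g$.

Section 2 contains this construction and the main theorem. Section 3 treats a convex loss composed with a nonlinear model. Section 4 shows that the Lipschitz assumption is optimal, and Section 5 treats matrices estimated along the trajectory.

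Throughout, $(T_n)$ is a filtration such that $X_n$, $G_n$, $a_n$ and $V_{n-1}$ are $T_n$-measurable. Vectors carry the Euclidean norm and matrices the operator norm. We write $B(z,r)$ for a closed ball, $d(x,Z)$ for the distance to a set, $\operatorname{Lip}$ for the Lipschitz constant and a.s. for almost surely.

We use two classical results.

*Robbins-Siegmund lemma (1971).* Let $u_n,\beta_n,\gamma_n,\zeta_n$ be finite, nonnegative and adapted, with $E[u_{n+1}\mid T_n]\le(1+\beta_n)u_n+\gamma_n-\zeta_n$ and $\sum(\beta_n+\gamma_n)<\infty$ a.s. Then $u_n$ and $\sum\zeta_n$ converge a.s.

*Extension theorem (Whitney, 1934; Glaeser, 1958).* Let $N\subset\mathbb{R}^p$ be closed. Let $f:N\to\mathbb{R}$ and $w:N\to\mathbb{R}^p$ satisfy $\operatorname{Lip}w\le1$ and $|f(y)-f(x)-\langle w(x),y-x\rangle|\le\|y-x\|^2$ on $N$. Then there is $U\in C^1(\mathbb{R}^p)$ with $U=f$ and $\nabla U=w$ on $N$, and with $\operatorname{Lip}\nabla U$ bounded by a constant depending only on $p$.

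## 2 First almost sure convergence theorem

### 2.1 Assumptions and theorem

The assumptions on the function are:

(H1a) $g$ is convex and $S\neq\emptyset$.

(H1b) Either $g$ is Lipschitz on $\mathbb{R}^p$, or $g$ is differentiable and $\nabla g$ is Lipschitz on $\mathbb{R}^p$.

(H1c) For every $\delta>0$, $\inf\{g(x):d(x,S)\ge\delta\}>\min g$.

H1c says that the problem is well posed. Under H1a it holds when $S$ is bounded. It also holds when $g$ is a coercive convex function of a linear image of $x$, as in regression with a singular design.

The assumptions on the noise, the matrices and the gains are:

(H2) $\sum_1^\infty a_n\|E[V_n\mid T_n]\|<\infty$ and $\sum_1^\infty a_n^2E[\|V_n\|^2\mid T_n]<\infty$ a.s.

(H3a) $A(x)$ is symmetric positive definite for every $x$, and $A$ is locally Lipschitz.

(H3b) $A$ is Lipschitz on $\mathbb{R}^p$, and $A$ and $A^{-1}$ are bounded.

(H4) $a_n\ge0$, $\sum_1^\infty a_n=\infty$ and $\sum_1^\infty a_n^2<\infty$ a.s.

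Under H4, assumption H2 holds for martingale differences with bounded conditional variances.

**Theorem 1** *(a) Under H1a, H2, H3a and H4, a.s. on the event $\{\sup_n\|X_n\|<\infty\}$, the process (1) converges to a point of $S$ and $\sum_1^\infty a_n(g(X_n)-\min g)<\infty$.*

*(b) If H1b, H1c and H3b also hold, these conclusions hold with probability one.*

Earlier results on convergence to a point use additional structure.

- Alvarez, Bolte and Brahic (2004) take $A^{-1}$ to be a Hessian, which provides a Bregman distance. Ferreira and Oliveira (1998) assume that $g$ is convex along the geodesics of the metric. Theorem 1 assumes no relation between $A$ and $g$. For general metrics, Bonnabel (2013) obtains convergence of the values and of the gradient.
- Combettes and Vũ (2013) require the successive metrics to be monotone up to summable errors. Here $A(X_n)$ may oscillate by an amount of order $a_n$ at every step.
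- Tadić (2015) and Dereich and Kassing (2024) use a Łojasiewicz inequality and conditions on the gains or the noise stronger than H2 and H4. Even smooth convex functions may fail the Kurdyka-Łojasiewicz inequality (Bolte, Daniilidis, Ley and Mazet, 2010).

Convexity alone is not sufficient. Bolte and Pauwels (2022) give bounded nonconvergent Newton and Bregman trajectories, for metrics that degenerate on the limit set.

### 2.2 Lemmas

The first lemma is the main step. Besides the continuity of $g$, it uses only the following property:

$$\xi\in\partial g(x),\quad g(y)\le g(x)\quad\Longrightarrow\quad\langle\xi,y\rangle\le\langle\xi,x\rangle.\tag{3}$$

**Lemma 2** *There is a constant $K$, depending only on $p$, with the following property. Assume H1a, let $z\in S$, and let $w:\mathbb{R}^p\to\mathbb{R}^p$ be Lipschitz. Then there is $U\in C^1(\mathbb{R}^p)$ with $U(z)=0$, $\nabla U(z)=w(z)$, $\operatorname{Lip}\nabla U\le K\operatorname{Lip}w$, and*

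$$\langle\nabla U(x),\xi\rangle\ge\langle w(x),\xi\rangle\quad\text{for all }x\in\mathbb{R}^p,\ \xi\in\partial g(x).$$

**Proof.** For $D\subset\mathbb{R}^p$, put $\Gamma(D)=\{(x,\xi):x\in D,\ \xi\in\partial g(x)\}$. We prove the following statement by induction on $m=0,\dots,p$, with constants $K_m$ depending only on $m$ and $p$.

$(P_m)$ *Let $\pi$ be an orthogonal projection of rank $m$. Let $D$ be a set such that $\{x\in D:\|\pi x\|\le t\}$ is compact for every $t$. Let $\mu$ be a real function on $\Gamma(D)$ such that, for all $(x,\xi)\in\Gamma(D)$,*

$$|\langle\xi,\pi x\rangle|+\|\pi x\|\,\|\xi-\pi\xi\|\le\mu(x,\xi),\tag{4}$$

$$\langle\xi,\pi y\rangle\le\mu(x,\xi)\quad\text{for all }y\in D\text{ with }g(y)\le g(x).\tag{5}$$

*Then for every $w:\mathbb{R}^p\to\operatorname{Im}\pi$ with $\operatorname{Lip}w\le1$, there is $U\in C^1(\mathbb{R}^p)$ with $\operatorname{Lip}\nabla U\le K_m$, with $U=0$ and $\nabla U=w$ on $\operatorname{Ker}\pi$, and with*

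$$\langle\nabla U(x)-w(x),\xi\rangle\ge-K_m\,\mu(x,\xi)\quad\text{on }\Gamma(D).\tag{6}$$

For $m=0$ we have $w=0$ and $\mu\ge0$, so $U=0$ works. Let $m\ge1$ and assume $(P_{m-1})$. Below, $C$ denotes constants depending only on $m$ and $p$.

*1) Reduction to a field vanishing on the kernel.* Put $N=\operatorname{Ker}\pi$. Since $w$ is orthogonal to $N$, the extension theorem applies on $N$ with $f=0$. It gives $U_0$ with $U_0=0$ and $\nabla U_0=w$ on $N$, and $\operatorname{Lip}\nabla U_0\le C$. The field $v=w-\nabla U_0$ vanishes on $N$, so

$$\operatorname{Lip}v\le C,\qquad\|v(x)\|\le C\|\pi x\|.\tag{7}$$

*2) Reduction of the rank on a shell.* For $t\in\{2^j:j\in\mathbb{Z}\}$, let

$$D_t=\{x\in D:t/2\le\|\pi x\|\le2t\}.$$

Suppose this compact set is nonempty, and let $x_t$ minimize $g$ on it. Define

$$y_t=\pi x_t,\qquad e=y_t/\|y_t\|,\qquad\pi_t=\pi-ee^{\top}.$$

Then $\pi_t$ is an orthogonal projection of rank $m-1$ whose kernel contains $N$.

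Let $(x,\xi)\in\Gamma(D_t)$. Since $g(x_t)\le g(x)$, (5) gives $\langle\xi,y_t\rangle\le\mu$. Therefore

$$\nu:=2\mu-\langle\xi,y_t\rangle\ \ge\ \max(\mu,|\langle\xi,y_t\rangle|).$$

For $y\in D_t$ we have $\|\pi y\|\le4\|y_t\|$, hence $\|\pi y\|\,|\langle\xi,e\rangle|\le4\nu$. Using $|\langle e,y\rangle|\le\|\pi y\|$ and (4), we obtain

$$|\langle\xi,\pi_ty\rangle-\langle\xi,\pi y\rangle|\le4\nu,\qquad\|\pi x\|\,\|\xi-\pi_t\xi\|\le5\nu.\tag{8}$$

As $\|\pi_tx\|\le\|\pi x\|$, conditions (4) and (5) hold for $\pi_t$, $D_t$ and $10\nu$.

*3) Construction on a shell.* Apply $(P_{m-1})$ to $\pi_tv$, after dividing by the constant in (7), and multiply the result by that constant. We obtain $U_t$ with $\operatorname{Lip}\nabla U_t\le C$ and

$$\langle\nabla U_t(x)-\pi_tv(x),\xi\rangle\ge-C\nu\quad\text{on }\Gamma(D_t).$$

On $N$ we have $U_t=0$ and $\nabla U_t=\pi_tv=0$. Thus $|U_t(x)|\le C\|\pi x\|^2$ and $\|\nabla U_t(x)\|\le C\|\pi x\|$ everywhere.

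By (7) and (8),

$$|\langle v(x)-\pi_tv(x),\xi\rangle|=|\langle v(x),\xi-\pi_t\xi\rangle|\le C\nu.$$

Hence, for a constant $C_1$ depending only on $m$ and $p$,

$$\langle\nabla U_t(x)-v(x),\xi\rangle\ge-C_1\nu=-2C_1\mu+C_1\langle\xi,y_t\rangle.$$

The last term is removed by subtracting a linear function. With $R_t(x)=U_t(x)-C_1\langle y_t,x\rangle$, we have

$$\langle\nabla R_t(x)-v(x),\xi\rangle\ge-2C_1\mu\quad\text{on }\Gamma(D_t).\tag{9}$$

Moreover $\operatorname{Lip}\nabla R_t\le C$. Since $\langle y_t,x\rangle=\langle y_t,\pi x\rangle$, we also have

$$|R_t(x)|\le Ct^2,\qquad\|\nabla R_t(x)\|\le Ct\qquad\text{when }\|\pi x\|\le2t.\tag{10}$$

If $D_t$ is empty, put $R_t=0$.

*4) Gluing.* Choose a smooth $\theta\ge0$, supported in $(1/2,2)$, with $\sum_t\theta(s/t)=1$ for $s>0$. Put $\theta_t(x)=\theta(\|\pi x\|/t)$ and $R=\sum_t\theta_tR_t$. At most two terms are nonzero at any point, and $R=0$ on $N$.

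The first and second derivatives of $\theta_t$ are bounded by $C/t$ and $C/t^2$. By (10), outside $N$ we have $|R(x)|\le C\|\pi x\|^2$ and $\|\nabla R(x)\|\le C\|\pi x\|$, and $\nabla R$ is locally $C$-Lipschitz there. Thus $R\in C^1(\mathbb{R}^p)$ and $\nabla R=0$ on $N$. A segment not contained in $N$ meets $N$ at most once, so $\operatorname{Lip}\nabla R\le C$.

Take $U=U_0+R$. On $N$ we have $U=0$ and $\nabla U=w$, so (6) holds at points of $D\cap N$. Outside $N$,

$$\nabla U-w=\sum_t\theta_t(\nabla R_t-v)+\sum_tR_t\nabla\theta_t.$$

For $(x,\xi)\in\Gamma(D)$, the inner product of the first sum with $\xi$ is at least $-2C_1\mu$, by (9). The vector $\nabla\theta_t(x)$ is a multiple of $\pi x$, with a coefficient bounded by $C/t^2$. Hence (10) and (4) give

$$|R_t(x)\langle\nabla\theta_t(x),\xi\rangle|\le C|\langle\xi,\pi x\rangle|\le C\mu.$$

This proves (6), and hence $(P_m)$.

*5) Conclusion.* By translation and scaling, assume $z=0$ and $\operatorname{Lip}w=1$; for constant $w$, take $U$ linear. By (3), conditions (4) and (5) hold for $\pi=I$, $D=\mathbb{R}^p$ and $\mu(x,\xi)=\langle\xi,x\rangle\ge0$. Add $K_p\|x\|^2/2$ to the function given by $(P_p)$. The lemma follows with $K=2K_p$. ■

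**Lemma 3** *Assume H1a and let $z\in S$. Suppose that on $B(z,1)$ the field $A$ is symmetric and $L$-Lipschitz, with eigenvalues in $[1/\kappa,\kappa]$. There are $r\in(0,1]$, depending only on $p,\kappa,L$, and $\Phi_z\in C^1(\mathbb{R}^p)$ such that*

$$\Phi_z(z)=0,\qquad\Phi_z(x)\ge\frac{\|x-z\|^2}{4\kappa},\qquad\operatorname{Lip}\nabla\Phi_z\le2\kappa,$$

*and (2) holds for $x\in B(z,r)$.*

**Proof.** Make the substitution $x=z+A(z)^{1/2}x'$. Gradients and subgradients are multiplied by $A(z)^{1/2}$. If we replace $A(x)$ by $A(z)^{-1/2}A(x)A(z)^{-1/2}$, both sides of (2) are unchanged.

We may therefore work with $z=0$ and $A(0)=I$, where $A$ is $L'$-Lipschitz on $B(0,\rho)$. The numbers $L'$ and $\rho$ depend only on $p,\kappa,L$, and we choose $\rho$ so that $6KL'\rho\le1$. Let $q$ be the projection onto $B(0,\rho)$.

Start from $U_0(x)=\|x\|^2/2$. Given $U_j$ with $\nabla U_j(0)=0$, let $U_{j+1}$ be the function provided by Lemma 2 for

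$$w_j(x)=\big(I-A(q(x))\big)\nabla U_j(q(x)).$$

We have $w_j(0)=0$ and $\operatorname{Lip}w_j\le2L'\rho\operatorname{Lip}\nabla U_j$. By induction, $U_j(0)=0$, $\nabla U_j(0)=0$ and $\operatorname{Lip}\nabla U_j\le3^{-j}$.

The series $\Phi=\sum_{j\ge0}U_j$ thus converges in $C^1$ on compact sets, with $\operatorname{Lip}\nabla\Phi\le3/2$ and $\Phi(x)\ge\|x\|^2/4$. For $\|x\|\le\rho$ and $\xi\in\partial g(x)$, Lemma 2 gives

$$\langle A(x)\nabla U_j(x),\xi\rangle\ge\langle\nabla U_j(x)-\nabla U_{j+1}(x),\xi\rangle.$$

Summing over $j$ gives $\langle A(x)\nabla\Phi(x),\xi\rangle\ge\langle x,\xi\rangle$. Returning to the original coordinates proves the lemma. ■

The next lemma applies to any process of the form (1), with $G_n$ an arbitrary adapted vector.

**Lemma 4** *Assume H2. Let $Z\subset\mathbb{R}^p$ be nonempty and let $r,C>0$. Suppose that:*

*(i) $\|A(x)\|\le C$ when $d(x,Z)\le r$, and $\sum a_n^2\|G_n\|^2\,1_{\{d(X_n,Z)\le r\}}<\infty$ a.s.;*

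*(ii) for every $z\in Z$ there is $\Phi_z\in C^1(\mathbb{R}^p)$ with $\Phi_z(z)=0$, $\Phi_z(x)\ge\|x-z\|^2/C$ and $\operatorname{Lip}\nabla\Phi_z\le C$, such that $\langle\nabla\Phi_z(X_n),A(X_n)G_n\rangle\ge0$ whenever $X_n\in B(z,r)$.*

*Then $X_n$ converges a.s. on the event $\{\liminf d(X_n,Z)=0\}$.*

**Proof.** Since $z$ minimizes $\Phi_z$, we have $\|\nabla\Phi_z\|\le Cr$ on $B(z,r)$. On $\{X_n\in B(z,r)\}$, Taylor's inequality gives

$$E[\Phi_z(X_{n+1})\mid T_n]\le\Phi_z(X_n)-a_n\langle\nabla\Phi_z(X_n),A(X_n)G_n\rangle+\gamma_n,\tag{11}$$

where, for a constant $C'$,

$$\gamma_n=C'\,1_{\{d(X_n,Z)\le r\}}\Big(a_n\|E[V_n\mid T_n]\|+a_n^2\|G_n\|^2+a_n^2E[\|V_n\|^2\mid T_n]\Big).$$

This sequence does not depend on $z$ and is a.s. summable.

Fix $0<\delta<\rho<r$, an integer $n_0$ and a dense sequence in $Z$. Let $\tau$ be the first $n\ge n_0$ with $d(X_n,Z)<\delta$. If $\tau<\infty$, let $z$ be the first point of the dense sequence with $\|X_\tau-z\|<\delta$. Let $\sigma$ be the first $n\ge\tau$ at which $\|X_n-z\|>\rho$ or $\sum_{k=\tau}^n\gamma_k>\delta^2$.

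The pair $(\tau,z)$ takes countably many values. On the event corresponding to each of them, (11) shows that

$$\Phi_z(X_{n\wedge\sigma})+\delta^2-\sum_{\tau\le k<n\wedge\sigma}\gamma_k,\qquad n\ge\tau,$$

is a supermartingale. It is at least $\Phi_z(X_{n\wedge\sigma})\ge0$, and its initial value is at most $(C+1)\delta^2$. The maximal inequality gives

$$P\Big(\tau<\infty,\ \sup_{n\ge\tau}\|X_n-z\|>\rho\Big)\le\frac{C(C+1)\delta^2}{\rho^2}+P\Big(\sum_{k\ge n_0}\gamma_k>\delta^2\Big).$$

The event on the left contains

$$\Big\{\liminf_nd(X_n,Z)=0,\ \limsup_{n,k\to\infty}\|X_n-X_k\|>2\rho\Big\}.$$

Letting $n_0\to\infty$ and then $\delta\to0$ shows that this last event has probability zero. Taking a sequence $\rho\to0$ gives the Cauchy property. ■

### 2.3 Proof of the theorem

**Proof.** Assume $\min g=0$. For (a), let $B$ be a ball $B(0,k)$, $k\in\mathbb{N}$, which meets $S$. For (b), let $B=\mathbb{R}^p$. Put $Z=S\cap B$. It suffices to prove the conclusions a.s. on $\Omega_B=\{X_n\in B\text{ for all }n\}$.

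On $B+B(0,1)$, the field $A$ is $L$-Lipschitz with eigenvalues in $[1/\kappa,\kappa]$, for some $L,\kappa>0$. For every $\delta>0$ there is $c>0$ such that

$$g(x)\ge c\,d(x,Z)\quad\text{for }x\in B\text{ with }d(x,Z)\ge\delta.\tag{12}$$

At distance exactly $\delta$, this follows from compactness in (a) and from H1c in (b). At larger distances it follows from convexity on the segment joining $x$ to its projection on $Z$.

We first show, in two cases, that $\liminf d(X_n,Z)=0$ a.s. on $\Omega_B$.

*1) The subgradients are bounded on $B$ by some $M>0$.* This covers (a), and (b) when $g$ is Lipschitz. As in Davis and Drusvyatskiy (2019), we use a Moreau envelope, here with a variable metric. Put $\lambda=1/(4\kappa^2LM)$ and, for $x\in\mathbb{R}^p$,

$$W(x)=\min_{y\in B}\Big\{g(y)+\frac1{2\lambda}\langle x-y,A(y)^{-1}(x-y)\rangle\Big\}\ge0.$$

For $x\in B$, let $y$ be a minimizer, chosen measurably in $x$, and put $u=A(y)^{-1}(x-y)/\lambda$. Since $W(x)\le g(x)$,

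$$\|x-y\|^2\le2\kappa\lambda\,(g(x)-g(y))\le2\kappa\lambda M\|x-y\|.$$

In particular $\|u\|\le2\kappa^2M$. For $\xi\in\partial g(x)$, we get

$$\lambda\langle u,A(x)\xi\rangle\ge\langle x-y,\xi\rangle-\kappa LM\|x-y\|^2\ge\tfrac12(g(x)-g(y))\ge\tfrac12(g(x)-W(x)).$$

Keeping the same $y$ at the point $x+\Delta$ gives $W(x+\Delta)\le W(x)+\langle u,\Delta\rangle+\kappa\|\Delta\|^2/(2\lambda)$. Thus, on $\{X_n\in B\}$,

$$E[W(X_{n+1})\mid T_n]\le W(X_n)-\frac{a_n}{2\lambda}(g-W)(X_n)+\gamma'_n,$$

where $\sum\gamma'_n<\infty$ a.s. by H2 and H4. Apply the Robbins-Siegmund lemma to the process stopped on leaving $B$. It gives $\sum a_n(g-W)(X_n)<\infty$ a.s. on $\Omega_B$.

Suppose $x\in B$ and $d(x,Z)\ge\delta$. In the definition of $W$, use the point at distance $s\le\delta$ from $x$ in the direction of its projection on $Z$. By convexity and (12),

$$(g-W)(x)\ge cs-\kappa s^2/(2\lambda).$$

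For small fixed $s$, this is a positive constant. Since $\sum a_n=\infty$, we obtain $\liminf d(X_n,Z)=0$.

*2) Case (b) with $\nabla g$ Lipschitz.* Here $\|\nabla g\|^2\le2(\operatorname{Lip}\nabla g)\,g$. Taylor's inequality, H2, H3b and H4 give

$$E[g(X_{n+1})\mid T_n]\le(1+\gamma''_n)g(X_n)+\gamma''_n-\frac{a_n}{\kappa}\|G_n\|^2,$$

with $\sum\gamma''_n<\infty$ a.s. Hence, a.s., $g(X_n)$ converges, $(G_n)$ is bounded and $\sum a_n\|G_n\|^2<\infty$. By convexity and (12), $\|G_n\|\ge c$ when $d(X_n,Z)\ge\delta$. Again $\liminf d(X_n,Z)=0$.

*3) Convergence.* In both cases condition (i) of Lemma 4 holds. Lemma 3 gives condition (ii), with constants independent of $z\in Z$. Thus $X_n$ converges a.s. on $\Omega_B$, and its limit belongs to the closed set $Z$.

Finally, by (2), the term subtracted in (11) is at least $a_ng(X_n)$. For $z$ in a countable dense subset of $Z$ and $n_0\in\mathbb{N}$, apply the Robbins-Siegmund lemma to $(\Phi_z(X_n))_{n\ge n_0}$, stopped when $X_n\notin B(z,r)$. A trajectory converging to a point of $Z$ is never stopped for at least one pair $(z,n_0)$. Therefore $\sum a_ng(X_n)<\infty$ a.s. on $\Omega_B$. ■

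## 3 Second almost sure convergence theorem

Assumption H3a is preserved by changes of coordinates with locally Lipschitz Jacobian. The method therefore applies to a class of nonconvex functions. Replace H1a by:

(H1a') $g=h\circ f$, where $h:\mathbb{R}^m\to\mathbb{R}$ is convex and $f:\mathbb{R}^p\to\mathbb{R}^m$ has a locally Lipschitz Jacobian $Df$. In (1), $G_n\in Df(X_n)^{\top}\partial h(f(X_n))$.

Let $S_0$ be the set of points $z$ such that $f(z)$ minimizes $h$ and $Df(z)$ has rank $m$. For instance, $f(x)$ may be the vector of predictions of a smooth model with more parameters than observations, and $h$ any convex loss.

**Theorem 5** *Under H1a', H2, H3a and H4, $X_n$ converges a.s. on the event that it has a cluster point in $S_0$.*

For $A=I$, this is a statement about the ordinary stochastic subgradient process. Fatkhullin, He and Hu (2024) bound the optimality gap for convex functions of an invertible reparametrization; Theorem 5 concerns the iterates.

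**Proof.** Fix $z_0\in S_0$. Complete $f$ by $p-m$ linear coordinates into a map $\Psi_0:\mathbb{R}^p\to\mathbb{R}^p$ whose Jacobian is invertible at $z_0$. Let $\ell$ be its tangent affine map at $z_0$, and let $\chi$ be smooth, compactly supported and equal to $1$ on $B(0,2)$. Put

$$\Psi(x)=\ell(x)+\chi\Big(\frac{x-z_0}{\varepsilon}\Big)\big(\Psi_0(x)-\ell(x)\big).$$

Then $\sup\|D\Psi-D\ell\|=O(\varepsilon)$. For small $\varepsilon$, $\Psi$ is thus a bi-Lipschitz diffeomorphism of $\mathbb{R}^p$, equal to $\Psi_0$ on $B(z_0,2\varepsilon)$. Its Jacobian is Lipschitz, and is constant outside a compact set.

Define

$$\tilde h(u)=h(u_1,\dots,u_m),\qquad\tilde A(\Psi(x))=D\Psi(x)A(x)D\Psi(x)^{\top}.$$

These satisfy H1a and H3a. For $z\in Z=S_0\cap B(z_0,\varepsilon)$, the point $\Psi(z)$ minimizes $\tilde h$. Let $\tilde\Phi$ be the function given by Lemma 3 at this point, and put $\Phi_z=\tilde\Phi\circ\Psi$. By the properties of $\Psi$, the bounds on $\Phi_z$ required in Lemma 4 hold uniformly for $z\in Z$.

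Choose $r<\varepsilon$ sufficiently small, independently of $z$. If $X_n\in B(z,r)$, then $G_n=D\Psi(X_n)^{\top}\xi$ for some $\xi\in\partial\tilde h(\Psi(X_n))$, and

$$\langle\nabla\Phi_z(X_n),A(X_n)G_n\rangle=\langle\nabla\tilde\Phi(\Psi(X_n)),\tilde A(\Psi(X_n))\xi\rangle\ge0.$$

Condition (i) of Lemma 4 holds because $Z$ is bounded. Thus $X_n$ converges a.s. on the event that it has a cluster point in $Z$. Countably many such sets $Z$ cover $S_0$. ■

## 4 Optimality of the Lipschitz assumption

Let $\omega:[0,\infty)\to[0,1]$ be continuous, nondecreasing and concave, with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\to0$.

**Proposition 6** *In dimension three, there are a Lipschitz convex function with $S$ compact and nonempty, deterministic gains satisfying H4, and a symmetric matrix field with eigenvalues in $[1/2,3/2]$ and $\|A(x)-A(x')\|\le C\omega(\|x-x'\|)$, for which (1) has a bounded nonconvergent trajectory with $V_n=0$.*

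**Proof.** Choose $t_k\downarrow0$ with $t_k^2\le2^{-k}$ and $\omega(t_k)\ge2^kt_k$. Form $(a_n)$ by repeating each $t_k$ exactly $\lceil2^{-k}t_k^{-2}\rceil$ times. This sequence is nonincreasing, $\sum a_n^2<\infty$, and $\sum a_n\ge\sum a_n\omega(a_n)=\infty$.

Write $x=(u,y)\in\mathbb{R}^2\times\mathbb{R}$. Let $J$ be the rotation of $\mathbb{R}^2$ by a right angle and $q$ the projection onto the unit disc. Let $s(y)=1$ for $y\ge0$ and $s(y)=-1$ otherwise. Define

$$g(x)=|y|+\max(\|u\|-1,0),\qquad c(x)=\tfrac12s(y)\,\omega(|y|)\,Jq(u),\qquad A(x)=\begin{pmatrix}I&c(x)\\c(x)^{\top}&1\end{pmatrix}.$$

The eigenvalues of $A(x)$ are $1$ and $1\pm\|c(x)\|$. The stated modulus of continuity follows from the subadditivity of $\omega$ and from $\min(t,2)\le C\omega(t)$.

While $\|u_n\|<1$, take $G_n=(0,s(y_n))$. Then

$$y_{n+1}=y_n-a_ns(y_n),\qquad u_{n+1}=(I-\theta_nJ)u_n,\qquad\theta_n=\tfrac12a_n\omega(|y_n|).$$

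Each step multiplies $\|u_n\|$ by $(1+\theta_n^2)^{1/2}$. For small $u_1\neq0$, the norm therefore increases to a limit in $(0,1)$.

Each step also turns $u_n$ through the angle $\arctan\theta_n\to0$, always in the same direction. Since $\max(|y_n|,|y_{n+1}|)\ge a_n/2$, we have $\theta_n+\theta_{n+1}\ge a_{n+1}\omega(a_{n+1})/4$. The total angle is infinite, so the cluster points of $(u_n)$ form a circle. ■

## 5 Corollary

In practice the matrix is often estimated along the trajectory. Let $(\eta_n)$ be independent and identically distributed, let $0\le\beta<1$, and consider, from deterministic initial values,

$$\begin{aligned}M_{n+1}&=\beta M_n+(1-\beta)\varphi(X_n,\eta_n),\\H_{n+1}&=(1-b_n)H_n+b_n\psi(X_n,\eta_n),\\X_{n+1}&=X_n-a_nF(H_{n+1})M_{n+1}.\end{aligned}\tag{13}$$

We make the following assumptions.

(H5a) $\varphi$ is measurable and bounded, $E[\varphi(x,\eta_1)]=\nabla g(x)$, and $\nabla g$ is Lipschitz.

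(H5b) $H_1$ and the values of the measurable function $\psi$ lie in a compact convex subset $\mathcal K$ of a Euclidean space, and $k(x)=E[\psi(x,\eta_1)]$ is Lipschitz. The map $F$ is Lipschitz on $\mathcal K$, with symmetric positive definite values.

(H5c) The sequences $a_n>0$ and $b_n\in(0,1]$ are deterministic, $(a_n)$ and $(a_n/b_n)$ are nonincreasing, $\sum a_n=\infty$ and $\sum a_nb_n<\infty$.

H5c holds for $a_n=n^{-\alpha}$ and $b_n=n^{-\alpha'}$ whenever $1/2<\alpha\le1$ and $1-\alpha<\alpha'\le\alpha$.

Take for $\psi$ the coordinatewise square of $\varphi$, and $F(H)=\operatorname{diag}((\varepsilon+H^i)^{-1/2})$ with $\varepsilon>0$. Then (13) is Adam (Kingma and Ba, 2015) without bias correction, with $\varepsilon$ under the root and second-moment parameter $1-b_n$. For $\beta=0$ it is RMSProp.

**Corollary 7** *Under H1a, H1c and H5a, b, c, the process $(X_n)$ defined by (13) converges a.s. to a point of $S$.*

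For related processes with nonconvex $g$, Barakat and Bianchi (2021) and Gadat and Gavra (2022) prove convergence to the critical set, and to one point when that set is discrete.

**Proof.** Let $T_n$ be generated by $\eta_1,\dots,\eta_{n-1}$. All constants below are deterministic. Put $\delta_n=a_nb_n+a_n-a_{n+1}$. Then $\sum\delta_n<\infty$, $a_n^2\le C\delta_n$ and $\delta_n\le2a_n\le Cb_n$.

*1) Removal of the momentum.* We use the customary change of variables (see Ghadimi, Feyzmahdavian and Johansson, 2015):

$$Y_n=X_n-\frac{\beta}{1-\beta}\,a_nF(H_n)M_n,\qquad\Delta_n=Y_{n+1}-Y_n.$$

The sequence $(M_n)$ is bounded and $\|F(H_{n+1})-F(H_n)\|\le Cb_n$. Hence $\|Y_n-X_n\|\le Ca_n$ and $\Delta_n=-a_nF(H_n)\varphi(X_n,\eta_n)+O(\delta_n)$. With $G_n=\nabla g(Y_n)$, this gives

$$\|\Delta_n\|\le Ca_n,\qquad E[\Delta_n\mid T_n]=-a_nF(H_n)G_n+O(\delta_n).\tag{14}$$

Since $\nabla g$ is bounded and Lipschitz, there is $c>0$ such that

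$$E[g(Y_{n+1})\mid T_n]\le g(Y_n)-ca_n\|G_n\|^2+C\delta_n.$$

By the Robbins-Siegmund lemma, $\sum a_n\|G_n\|^2<\infty$ a.s.

*2) Estimation error.* Define probability measures $\nu_n$ as follows: $\nu_1$ is the unit mass at $Y_1$, and $\nu_{n+1}$ is $(1-b_n)\nu_n$ plus a mass $b_n$ at $Y_n$. Put

$$u_n=H_n-\int k\,d\nu_n,\qquad D_n=\int\|Y_n-y\|^2\,\nu_n(dy),\qquad Q_n=\|u_n\|^2+D_n.$$

Then $\|H_n-k(Y_n)\|^2\le CQ_n$.

We have $u_{n+1}=(1-b_n)u_n+b_n(\psi(X_n,\eta_n)-k(Y_n))$. The last bracket is bounded and has conditional mean $O(a_n)$. Therefore

$$E[\|u_{n+1}\|^2\mid T_n]\le(1-b_n)\|u_n\|^2+Cb_n^2.$$

Expanding the square in $D_{n+1}$ gives

$$\begin{aligned}E[D_{n+1}\mid T_n]&\le(1-b_n)D_n+2\|E[\Delta_n\mid T_n]\|\sqrt{D_n}+Ca_n^2\\&\le\Big(1-\frac{b_n}2\Big)D_n+\frac2{b_n}\|E[\Delta_n\mid T_n]\|^2+Ca_n^2.\end{aligned}$$

Add these inequalities, multiply by $a_n/b_n$, and use (14) and H5c:

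$$E\Big[\frac{a_{n+1}}{b_{n+1}}Q_{n+1}\,\Big|\,T_n\Big]\le\frac{a_n}{b_n}Q_n-\frac{a_n}2Q_n+C\big(a_n\|G_n\|^2+\delta_n\big).$$

The Robbins-Siegmund lemma now gives $\sum a_n\|H_n-k(Y_n)\|^2<\infty$ a.s.

*3) Application of Theorem 1.* The field $A=F\circ k$ satisfies H3a and H3b. Define $V_n$ by $\Delta_n=-a_nA(Y_n)(G_n+V_n)$. By (14), $V_n$ is bounded and

$$a_n\|E[V_n\mid T_n]\|\le Ca_n\|H_n-k(Y_n)\|\,\|G_n\|+C\delta_n.$$

The right side is a.s. summable by the Cauchy-Schwarz inequality. Thus H2 and H4 hold, and Theorem 1(b) applies to $(Y_n)$. Since $X_n-Y_n\to0$, the corollary follows. ■
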